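# ACCELERATING THE KRASNOSEL'SKIĬ–MANN ITERATION UNDER AN ERROR BOUND: A CONSERVATION LAW AND THE COST IN INNER PRODUCTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonexpansive mappings of Hilbert spaces that satisfy a linear error bound with an unknown constant $\kappa$, and deterministic methods that move along linear combinations of computed residuals. For methods with coefficients prescribed in advance, we prove a sharp conservation law. The worst-case logarithmic error reduction after $N$ steps, integrated over $\kappa$ against an explicit measure, is at most $\pi N/4$, with equality for the Krasnosel'skiĭ–Mann iteration with parameter $1/2$. A nonincreasing rate $\rho(\kappa)$ of linear convergence is attainable by such a method, up to a constant factor, if and only if $\int_1^\infty\rho<\infty$. This excludes the rate $1/\kappa$ of tuned restarts. We then determine, up to absolute constants and allowing a prefactor $50\kappa^2$ in the error, how closely that rate can be approached with the initial residual norm and $m$ further inner products. For a given budget $N$, the rate is divided by the $(m+1)$-fold iterated logarithm of $N$. If the guarantee is required at every step up to $N$, it is divided by $1+(\log_2N)/(m+1)$. All upper bounds are attained by a convex combination scheme with variable parameters and no inertia.

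**Keywords.** Krasnosel'skiĭ–Mann iteration, convex combination, error bound, restart, lower complexity bound.

## 1. Introduction

Throughout, $T$ is a nonexpansive self-mapping of a real Hilbert space $\mathcal H$ whose fixed point set $\mathrm{Fix}(T)$ is nonempty, and $d(x):=\operatorname{dist}(x,\mathrm{Fix}(T))$. We study the approximation of a fixed point under the error bound
$$d(x)\le\kappa\|x-Tx\|,\qquad\forall\,x\in\mathcal H.\tag{1.1}$$
For $\kappa\ge1/2$, let $\mathcal T_\kappa$ be the class of all such mappings on all real Hilbert spaces. Bounds of this kind hold on bounded sets for splitting methods applied to linear programs and matrix games, but $\kappa$ is usually large and unknown.

The Krasnosel'skiĭ–Mann (KM) iteration [10, 17]
$$x^{k+1}=(1-\lambda)x^k+\lambda Tx^k,\qquad\lambda\in(0,1),$$
converges linearly under (1.1), with a rate of order $1/\kappa^2$ (see [11]). Inertial and multi-step variants have been designed to make it faster [4, 5, 19]. Recently, Lv and Mo [16] combined inertia with a convex combination step. With variable parameters and $x^{-1}=y^0=x^0$, their scheme reads
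$$\begin{cases}y^{k+1}=(1-\mu_k)x^k+\mu_ky^k,\\ z^{k+1}=x^k+\beta_k(x^k-x^{k-1}),\\ x^{k+1}=(1-\lambda_k)y^{k+1}+\lambda_kTz^{k+1}.\end{cases}\tag{1.2}$$
They studied its weak convergence for constant $\mu$ and $\lambda$, and reported that it beats the KM iteration with $\lambda=1/2$ on most of their test games. In these schemes the parameters are chosen before the run. How much can any such choice achieve?

If $\kappa$ is known, restarting Halpern's iteration [7, 12] gives a rate of order $1/\kappa$ (see [13, 21]). If it is unknown, adaptive restarts recover this rate by monitoring the progress of the run [1, 14, 25]. Monitoring requires inner products. These need the metric in which $T$ is nonexpansive and, on a parallel machine, a global communication. This raises a second question: how many inner products does acceleration need?

We answer both questions for all deterministic methods that move along linear combinations of computed residuals, with arbitrary real coefficients and unlimited memory (Definition 2.1). Let $E_N(\kappa)$ be the worst value of $d(x^N)/d(x^0)$ over $\mathcal T_\kappa$.

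1. Every method with prescribed coefficients satisfies
$$\int_{1/2}^\infty\ln^+\frac1{E_N(\kappa)}\;\frac{\kappa\,d\kappa}{\sqrt{\kappa^2-1/4}}\le\frac{\pi N}4,$$
and the KM iteration with $\lambda=1/2$ gives equality (Theorem 3.1). An improvement over it for some values of $\kappa$ is therefore paid for in full at others.
2. Scheme (1.2), with $\beta_k=0$ and variable $\mu_k,\lambda_k\in[0,1]$, matches any prescribed method for all $\kappa\ge1$ at once, up to a factor $5$ in the number of steps and $e$ in the error (Theorem 3.2). The attainable linear rates are described by an integral test (Theorem 3.3).
3. Suppose that the method knows the initial residual norm and takes $m$ further inner products, and allow a prefactor $50\kappa^2$ in the error. For a given budget $N$, the rate $1/\kappa$ must be divided by a factor of the order of the $(m+1)$-fold iterated logarithm of $N$, and this is attained (Theorem 4.2). Thus $\log^*N-O(1)$ inner products are necessary and sufficient for a bounded loss. If the guarantee must hold at every step up to $N$, the required number is of order $\log N$ (Theorem 4.3).

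Several ingredients are known. Interleaving restarts of different lengths, at a logarithmic cost, goes back to Luby, Sinclair and Zuckerman [15]; see [6, 23] for convex minimization. Lower bounds through polynomials are classical [20]. Arjevani and Shamir [2] used them to find obstructions for prescribed gradient methods that do not know the strong convexity parameter. Our Lemma 2.4 is a variant of the logarithmic integral inequality behind Bode's formulas in control theory [9, 24]. Saving inner products by adapting only occasionally is familiar from the Chebyshev iteration [18]. To our knowledge, the sharp law for nonexpansive mappings, the resulting characterizations, and the trade-offs of Section 4 are new.

Section 2 defines the methods and collects the lemmas. Section 3 treats prescribed coefficients, and Section 4 treats methods that take inner products. Section 5 applies the results to matrix games.

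## 2. Preliminaries

The notation is as follows.

1. $\ln^+a=\max\{\ln a,0\}$ and $\mathcal D=\{1,2,4,8,\dots\}$.
2. $t(\kappa)=1-\frac1{4\kappa^2}$ and $s(\kappa)=\sqrt{\kappa^2-1/4}$.
3. For a real polynomial $f$, $\|f\|=\max_{[0,1]}|f|$ and $M_f(\kappa)=\max_{[0,t(\kappa)]}|f|$.

**Definition 2.1.** At step $k\ge1$, a *linear method* evaluates one residual $r^k=z^k-Tz^k$ and forms an iterate $x^k$, where
$$z^k=x^0+\sum_{i<k}a_{k,i}r^i,\qquad x^k=x^0+\sum_{i\le k}b_{k,i}r^i.$$
The method is *prescribed* if the real coefficients $a_{k,i},b_{k,i}$ do not depend on $\mathcal H$, $T$ or $x^0$.

The method *uses $m$ inner products* if its coefficients depend on the problem only through $\|x^0-Tx^0\|$ and at most $m$ numbers $\langle u,v\rangle$. Such a number is taken at some step $j$, before $x^j$ is formed, and $u,v$ are linear combinations of $r^1,\dots,r^j$. The step $j$ and the coefficients of $u$ and $v$ may be arbitrary deterministic functions of the numbers obtained earlier.

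Scheme (1.2) is a prescribed method for any fixed real parameter sequences. For a linear method, set
$$E_k(\kappa):=\sup\big\{d(x^k)/d(x^0):\ T\in\mathcal T_\kappa,\ x^0\notin\mathrm{Fix}(T)\big\}.$$
This function is nondecreasing in $\kappa$.

For $K\ge1$, a *$K$-cycle* consists of $\lfloor2eK\rfloor$ consecutive steps of (1.2), numbered $j=0,1,\dots$, with $\beta=0$ and $\lambda=\frac{j+1}{j+2}$. We take $\mu=0$ for $j=0$ and $\mu=1$ afterwards. An *idle step* has $\beta=\lambda=\mu=0$ and leaves the iterate unchanged.

**Lemma 2.2.** *Every iterate $x'$ of a $K$-cycle started at $x$ satisfies $\|x'-p\|\le\|x-p\|$ for all $p\in\mathrm{Fix}(T)$, and hence $d(x')\le d(x)$. If $T\in\mathcal T_K$, the last iterate satisfies $d(x')\le d(x)/e$.*

*Proof.* The cycle is Halpern's iteration $u^0=x$, $u^{j+1}=\frac1{j+2}x+\frac{j+1}{j+2}Tu^j$. The first claim follows by induction. Lieder [12] proved that
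$$\|u^j-Tu^j\|\le\frac{2\|x-p\|}{j+1}$$
for every nonexpansive $T$ and every $p\in\mathrm{Fix}(T)$. At the end of the cycle $j+1>2eK$, so (1.1) gives the second claim. □

The lower bounds use the following *test problems*. Let $\nu$ be a finitely supported probability measure on $[0,1)$. Take one copy of $\mathbb C\cong\mathbb R^2$ for each atom $t$. On this copy let $T$ be multiplication by $e^{i\theta}$, where $\theta\in(0,\pi]$ and $\cos^2(\theta/2)=t$, and let $x^0$ have the component $\sqrt{\nu(\{t\})}$. Then $\mathrm{Fix}(T)=\{0\}$ and $d(x^0)=1$. Since $|1-e^{i\theta}|^2=4(1-t)$, we have $T\in\mathcal T_\kappa$ whenever $\nu$ is supported in $[0,t(\kappa)]$.

**Lemma 2.3.** *Fix the coefficients of a linear method and of its inner products. On every test problem, an inner product taken at step $j$ equals $\int f\,d\nu$, and $d(x^k)^2=\int g\,d\nu$. Here $f$ and $g$ are real polynomials independent of $\nu$, with $\deg f\le j$, $\deg g\le k$ and $g(1)=1$.*

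*Proof.* By induction, $r^i=P_i(T)x^0$ and $x^k=Q_k(T)x^0$ for real polynomials with $\deg P_i\le i$, $\deg Q_k\le k$ and $Q_k(1)=1$. For real polynomials $P,Q$ of degree at most $j$,
$$\langle P(T)x^0,Q(T)x^0\rangle=\int\operatorname{Re}\big(P(e^{i\theta})\overline{Q(e^{i\theta})}\big)\,d\nu.$$
The integrand is a combination of $\cos n\theta$ with $n\le j$. It is therefore a polynomial of degree at most $j$ in $t=(1+\cos\theta)/2$, and $t=1$ corresponds to $\theta=0$. □

The next lemma is the source of all our lower bounds.

**Lemma 2.4.** *Every nonzero real polynomial $f$ of degree at most $N$ satisfies*
$$\int_{1/2}^\infty\ln\frac{\|f\|}{M_f(\kappa)}\,ds(\kappa)\le\frac{\pi N}2\tag{2.1}$$
*and*
$$\sum_{K\in\mathcal D}K\ln\frac{\|f\|}{M_f(K)}\le\pi N.\tag{2.2}$$

*Proof.* Choose $t_0\in[0,1]$ with $|f(t_0)|=\|f\|$ and put $F(t)=f(t_0t)/f(t_0)$. Since $t_0t(\kappa)\in[0,t(\kappa)]$, the integrand in (2.1) is at most $-\ln|F(t(\kappa))|$.

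As $F(1)=1$, we can write $F(t)=\prod_{j=1}^n(1-c_j(1-t))$ with $n\le N$ and $c_j\in\mathbb C$. Let $b_j^2=1-c_j$ with $\operatorname{Re}b_j\ge0$, and let $\sigma=2s(\kappa)$. Then $1-t(\kappa)=1/(\sigma^2+1)$, and so
$$F(t(\kappa))=\prod_{j=1}^n\frac{\sigma^2+b_j^2}{\sigma^2+1}.$$
For $b=\alpha+i\gamma$ with $\alpha\ge0$, we have the absolutely convergent integral
$$\int_0^\infty\ln\left|\frac{\sigma^2+b^2}{\sigma^2+1}\right|d\sigma=\pi(\alpha-1).\tag{2.3}$$
Indeed, $|\sigma^2+b^2|^2=((\sigma-\gamma)^2+\alpha^2)((\sigma+\gamma)^2+\alpha^2)$. Integrating over $[-R,R]$ and translating by $\pm\gamma$, with an error $o(1)$ as $R\to\infty$, reduces (2.3) to the case $\gamma=0$. That case follows from $\int_0^\infty\ln(1+\alpha^2/\sigma^2)\,d\sigma=\pi\alpha$.

Hence the left side of (2.1) is at most $\frac\pi2\sum_j(1-\operatorname{Re}b_j)\le\pi N/2$.

The integrand in (2.1) is nonnegative and nonincreasing, and $s'(\kappa)\ge1$. Bounding it below on each interval $[K/2,K]$ by its value at $K$ gives (2.2). □

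Let $V$ be a finite-dimensional space of real polynomials containing the constants. Two measures *agree on $V$* if they give the same integral to each $f\in V$. We call a finitely supported probability measure $\nu$ on $[0,1)$ *$\delta$-norming for $V$* if
$$\delta\|f\|\le\int|f|\,d\nu,\qquad\forall\,f\in V.$$

**Lemma 2.5.** *Let $\nu$ be $\delta$-norming for $V$, where $\delta>0$, and let $\tau\in[0,1)$. There is a probability measure $\nu^\tau$ on $\operatorname{supp}\nu\cup\{\tau\}$ that agrees with $\nu$ on $V$ and has $\nu^\tau(\{\tau\})\ge\delta$.*

*Proof.* The functional $f\mapsto\delta f(\tau)$ has norm at most $1$ on $V\subset L^1(\nu)$. By the Hahn–Banach theorem, it equals $\int fh\,d\nu$ for some $h$ with $|h|\le1$. Let $\nu^\tau$ be $(1-h)\nu$ plus an atom of mass $\delta$ at $\tau$. Its total mass is $1$ because $1\in V$. □

## 3. Acceleration with Prescribed Parameters

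We begin with the conservation law. It needs no stability or convergence assumption on the method.

**Theorem 3.1.** *Every prescribed linear method satisfies*
$$\int_{1/2}^\infty\ln^+\frac1{E_N(\kappa)}\,ds(\kappa)\le\frac{\pi N}4,\qquad\forall\,N\ge1.\tag{3.1}$$
*Equality holds for the KM iteration with $\lambda=1/2$.*

*Proof.* Let $g$ be the polynomial of Lemma 2.3 for $x^N$. Test problems with one atom give $M_g(\kappa)\le E_N(\kappa)^2$. Since $\|g\|\ge\max\{1,M_g(\kappa)\}$, we get
$$\ln^+\frac1{E_N(\kappa)}\le\frac12\ln\frac{\|g\|}{M_g(\kappa)},$$
and (3.1) follows from (2.1).

For the KM iteration with $\lambda=1/2$ and $p\in\mathrm{Fix}(T)$, the parallelogram law gives
$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-\tfrac14\|x^k-Tx^k\|^2.$$
Together with (1.1), this yields $E_N(\kappa)^2\le t(\kappa)^N$. The test problem with its single atom at $t(\kappa)$ attains this bound. By (2.3) with $b=0$, the integral in (3.1) equals $\pi N/4$. □

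Up to a constant factor, (3.1) is the only obstruction in the range $\kappa\ge1$.

**Theorem 3.2.**

(i) *Let $K_1\ge\dots\ge K_n\ge1$. Let $N_*$ be the least $N$ for which some prescribed linear method has $E_N(K_j)\le e^{-j}$ for all $j$. Then*
$$\sum_{j=1}^nK_j\le N_*\le2e\sum_{j=1}^nK_j.$$

(ii) *For every prescribed linear method and every $N\ge1$, there are prescribed parameters $\mu_k,\lambda_k\in[0,1]$ and $\beta_k=0$ for which (1.2) satisfies*
$$d(x^{5N})\le\min\{1,eE_N(\kappa)\}\,d(x^0),\qquad\forall\,\kappa\ge1,\ T\in\mathcal T_\kappa.$$

*Proof.* Suppose that $E_N(\kappa)\le e^{-j}$ whenever $\kappa<K_j$. Then the integrand in (3.1) is at least $\#\{j:\kappa<K_j\}$, so $\sum_js(K_j)\le\pi N/4$. Since $s(K)\ge\sqrt3K/2$ for $K\ge1$, we obtain
$$\sum_jK_j\le\frac{\pi N}{2\sqrt3}\le N.\tag{3.2}$$

Conversely, run one $K_j$-cycle for each $j$. This takes at most $2e\sum_jK_j$ steps. If $T\in\mathcal T_{K_j}$, then by Lemma 2.2 at least $j$ cycles divide $d$ by $e$, and no cycle increases it. This proves (i).

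For (ii), put $K_j=\sup\{\kappa\ge1:E_N(\kappa)\le e^{-j}\}$ for $1\le j\le\ln(1/E_N(1))$. By (3.1), these are finitely many finite numbers, and (3.2) applies. The corresponding cycles take at most $e\pi N/\sqrt3<5N$ steps, and we complete them with idle steps. For $T\in\mathcal T_\kappa$, at least $\lfloor\ln^+(1/E_N(\kappa))\rfloor$ of the cycles divide $d$ by $e$. □

A method that knows $\kappa$ meets the demands in (i) within $2e\max_j jK_j$ steps. Prescribing the parameters thus replaces the weak $\ell^1$ norm of $(K_j)$ by its $\ell^1$ norm. Part (ii) shows that, in this worst-case sense, inertia and longer memory improve on the convex combination step by at most a constant factor.

**Theorem 3.3.** *Let $\rho:[1,\infty)\to(0,\infty)$ be nonincreasing. The following are equivalent.*

(i) *For some $c>0$, a single prescribed linear method satisfies $\limsup_kE_k(\kappa)^{1/k}\le e^{-c\rho(\kappa)}$ for all $\kappa\ge1$.*

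(ii) $I:=\rho(1)+\int_1^\infty\rho(\kappa)\,d\kappa<\infty$.

*Under* (ii), *one prescribed sequence of cycles satisfies*
$$E_k(\kappa)\le\exp\Big(1-\frac{k\rho(\kappa)}{8eI}\Big),\qquad\forall\,k\ge1,\ \kappa\ge1.\tag{3.3}$$

*Proof.* Under (i), divide (3.1) by $N$ and apply Fatou's lemma. This gives $c\int_1^\infty\rho\le\pi/4$.

Under (ii), proceed in stages $i=0,1,\dots$. In stage $i$, put $n_i(\kappa)=2^i\rho(\kappa)/(2eI)$ and run one $K_j$-cycle for each $j$, where
$$K_j=\sup\{\kappa\ge1:n_i(\kappa)\ge j\},\qquad1\le j\le n_i(1).$$
We have $\sum_jK_j\le n_i(1)+\int_1^\infty n_i=2^i/(2e)$, so the stage takes at most $2^i$ steps. For $T\in\mathcal T_\kappa$, it multiplies $d$ by at most $e^{-\lfloor n_i(\kappa)\rfloor}$.

Given $k\ge1$, choose $i$ with $2^{i+1}-1\le k<2^{i+2}-1$. Stage $i$ is complete by step $k$, and $2^i>k/4$. Lemma 2.2 now gives (3.3), which implies (i). □

For example, $\rho(\kappa)=1/(\kappa\ln^2(e\kappa))$ has $I=2$ and is attainable. No prescribed method attains the order $1/(\kappa\ln(e\kappa))$ for all $\kappa$, and in particular none attains $1/\kappa$.

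## 4. Acceleration with Few Inner Products

We say that a method has *slowdown $\Phi\ge1$ at step $k$* if
$$E_k(\kappa)\le50\kappa^2\exp\Big(-\frac k{\Phi\kappa}\Big),\qquad\forall\,\kappa\ge1.\tag{4.1}$$
Fix $N\ge2$ and $m\ge0$, and consider the linear methods that use $m$ inner products in their first $N$ steps. They may depend on $N$ and $m$. Let $\Phi_m(N)$ be the infimum of their slowdowns at step $N$. Let $\Phi_m^{\rm all}(N)$ be the corresponding infimum when (4.1) is required for all $k\le N$. Put
$$\ell_0=\log_2N,\qquad\ell_{i+1}=\max\{1,\log_2\ell_i\}.$$

We first describe what one residual norm reveals. Let $T\in\mathcal T_\kappa$ with $\kappa\ge1$, and let $K_*$ be the least element of $\mathcal D$ with $K_*\ge\kappa$. We say that a point $x$ *has reached level $B$* if
$$d(x)\le4eK_*^2e^{-B/K_*}d(x^0).\tag{4.2}$$
Since $K_*<2\kappa$, this implies
$$d(x)\le50\kappa^2e^{-B/(2\kappa)}d(x^0).\tag{4.3}$$
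By Lemma 2.2, level $B$ is reached after $\lfloor B/K_*\rfloor$ $K_*$-cycles, whatever other cycles are run. A level reached between two cycles is kept by all later iterates.

For a point $x$ and $K\in\mathcal D$, define
$$q=\min\Big\{1,\frac{\|x-Tx\|}{\|x^0-Tx^0\|}\Big\},\qquad\psi_x(K)=K\ln\frac{2eK}q,$$
with $\psi_x\equiv\infty$ if $q=0$. Computing $\psi_x$ at the current iterate costs one inner product. The residual it needs is the one evaluated at the next step.

**Lemma 4.1.** *Let $d(x)\le d(x^0)$ and $B>0$.*

(i) *If $\psi_x(K_*)\ge B$, then $x$ has reached level $B$.*

(ii) *If $x$ has reached level $B$, then $\psi_x(K_*)\ge B/3$.*

(iii) *For $B'>B$, fewer than $1+\log_2(B'/B)$ elements $K\in\mathcal D$ satisfy $B\le\psi_x(K)<B'$.*

*Proof.* We have $\|u-Tu\|/2\le d(u)\le K_*\|u-Tu\|$ for every $u$. Hence
$$\frac q{2K_*}\le\frac{d(x)}{d(x^0)}\le2K_*q.$$
In (i), $q\le2eK_*e^{-B/K_*}$, and the right inequality gives (4.2). In (ii), the left inequality gives $q^3\le q\le(2eK_*)^3e^{-B/K_*}$, which is the claim. Part (iii) follows from $\psi_x(2K)\ge2\psi_x(K)$. □

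So a single measurement settles most candidates for $K_*$. For the large ones the target is already met, and the small ones are ruled out.

---

**Algorithm.** Convex combination scheme with budget $N$ and $m$ inner products

Let $n=\min\{m,\min\{i:\ell_i\le2\}\}$, $B=N/(100\ell_m)$ and $S_0=\{K\in\mathcal D:K\le N\}$.

For $i=0,\dots,n-1$, run $\lfloor B/(\ell_i^2K)\rfloor$ $K$-cycles for each $K\in S_i$. At the resulting point $x$, set
$$S_{i+1}=\{K\in S_i:\ B/(3\ell_i^2)\le\psi_x(K)<B\}.$$

Finally, run $\lfloor B/K\rfloor$ $K$-cycles for each $K\in S_n$, and idle until step $N$.

---

**Theorem 4.2.** *For all $N\ge2$ and $m\ge0$,*
$$\frac{\ell_m}{30}\le\Phi_m(N)\le200\,\ell_m.$$
*The algorithm above satisfies the upper bound. The lower bound holds already for orthogonal mappings of finite-dimensional spaces.*

*Proof. Upper bound.* We have $|S_0|\le2\ell_0$, and Lemma 4.1(iii) gives $|S_{i+1}|<1+\log_2(3\ell_i^2)\le5\ell_{i+1}$. Thus round $i<n$ takes at most $10eB/\ell_i$ steps.

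The numbers $\ell_0,\dots,\ell_{n-1}$ exceed $2$, and each is at least twice the next one in this list. Hence $\sum_{i<n}1/\ell_i\le1$. The final round takes at most $10eB\ell_n\le20eB\ell_m$ steps. The total is at most $30eB\ell_m<N$.

We claim that at the start of round $i$, either $K_*\in S_i$ or level $B$ has been reached. This holds for $i=0$, because (4.2) is true at $x^0$ if $K_*>N$. If $K_*\in S_i$, then round $i$ reaches level $B/\ell_i^2$. By Lemma 4.1(ii) and (i), either $K_*\in S_{i+1}$ or level $B$ has been reached. This proves the claim.

After the final round, level $B$ has therefore been reached in every case. By (4.3), the slowdown is at most $200\ell_m$.

*Lower bound.* Consider a method with $m$ inner products and slowdown $\Phi$ at step $N$. Since $\Phi\ge1$, we may assume $\ell_m\ge30$. Then $\ell_{i-1}=2^{\ell_i}\ge4\ell_i$ for $1\le i\le m$, and $m+1\le\ell_0$. Put $L_i=\lfloor\ell_i/2\rfloor$.

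For $i=0,\dots,m$, we construct a space $V_i$ of polynomials of degree at most $N$, a measure $\nu_i$, a set $W_i$ of $L_i$ consecutive elements of $\mathcal D$ and, for $i\ge1$, a number $R_i\ge1$. They will have the following properties.

(a) $\nu_i$ has exactly $\dim V_i$ atoms, all in $[0,t(\min W_i)]$. It is $\delta_i$-norming for $V_i$, where $\delta_i=4^{-i-1}(R_1\cdots R_i)^{-1}$.

(b) On all test problems whose measures agree with $\nu_i$ on $V_i$, the method sees the same initial residual norm and the same first $i$ inner products.

(c) For $i\ge1$, we have $W_i\subset W_{i-1}$ and $K\ln R_i\le4\pi N/\sqrt{\ell_{i-1}}$ for all $K\in W_i$.

Let $V_0$ consist of the polynomials of degree at most $1$, let $\nu_0$ be uniform on $\{0,3/4\}$, and let $W_0$ consist of the first $L_0$ elements of $\mathcal D$. Property (a) holds because $f(1)=(4f(3/4)-f(0))/3$ on $V_0$. Property (b) holds because $\|x^0-Tx^0\|^2=\int4(1-t)\,d\nu$.

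Suppose that the construction is complete up to $i-1$. By (b) and Lemma 2.3, the $i$-th inner product equals $\int f_i\,d\nu$, with a single polynomial $f_i$, on all test problems that agree with $\nu_{i-1}$ on $V_{i-1}$. If no further inner product is taken, let $f_i=0$.

By (a), restriction to the atoms of $\nu_{i-1}$ is a bijection from $V_{i-1}$ onto the functions on these atoms. Subtracting an element of $V_{i-1}$ from $f_i$, we obtain a polynomial $f$ that vanishes at all of them.

If $f=0$, keep the space and the measure, put $R_i=1$, and let $W_i$ consist of the first $L_i$ elements of $W_{i-1}$.

Otherwise, apply (2.2) to $f$. The set $W_{i-1}$ contains $L_{i-1}-L_i+1\ge\ell_{i-1}/4$ blocks of $L_i$ consecutive elements. Hence one block $W_i$ has a least element $K'$ such that
$$R_i:=\frac{\|f\|}{M_f(K')}\qquad\text{satisfies}\qquad K'\ln R_i\le\frac{4\pi N}{\ell_{i-1}}.$$
For $K\in W_i$ we have $K/K'\le2^{\ell_i/2}=\sqrt{\ell_{i-1}}$, which proves (c).

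Choose $\tau\in[0,t(K')]$ with $|f(\tau)|=M_f(K')>0$. This point is not an atom of $\nu_{i-1}$. Using Lemma 2.5, put
$$V_i=V_{i-1}+\mathbb Rf,\qquad\nu_i=\tfrac12\big(\nu_{i-1}+\nu_{i-1}^\tau\big).$$
The measure $\nu_i$ agrees with $\nu_{i-1}$ on $V_{i-1}$, and $f_i\in V_i$, so (b) holds. The statement about the atoms in (a) is also clear.

It remains to check the norming property. Let $h=v+cf$ with $v\in V_{i-1}$ and $c\in\mathbb R$. Since $f$ vanishes on $\operatorname{supp}\nu_{i-1}$, we have $\delta_{i-1}\|v\|\le\int|h|\,d\nu_{i-1}$. Moreover, $\|cf\|=R_i|cf(\tau)|\le R_i(|h(\tau)|+\|v\|)$. Therefore
$$\|h\|\le2R_i\big(\|v\|+|h(\tau)|\big)\le\frac{2R_i}{\delta_{i-1}}\Big(\int|h|\,d\nu_{i-1}+\delta_{i-1}|h(\tau)|\Big)\le\frac{4R_i}{\delta_{i-1}}\int|h|\,d\nu_i.$$
This completes the construction.

By (b), the method has the same coefficients on all test problems that agree with $\nu_m$ on $V_m$. Let $g$ be the corresponding polynomial for $x^N$. For $K\in W_m$ and $\tau\in[0,t(K)]$, the test problem of $\nu_m^\tau$ belongs to $\mathcal T_K$. Thus $\delta_mg(\tau)\le E_N(K)^2$. Since $g\ge0$ on $[0,1]$ and $\|g\|\ge1$, inequality (4.1) yields
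$$K\ln\frac{\|g\|}{M_g(K)}\ge\frac{2N}\Phi-K\ln\frac{2500K^4}{\delta_m},\qquad\forall\,K\in W_m.\tag{4.4}$$

We estimate the last term. Since $K\le\sqrt N$, $m+1\le\ell_0$ and $\ell_0\ge30$,
$$K\ln\big(2500K^44^{m+1}\big)\le4\ell_0\sqrt N\le N/\ell_0\le N/\ell_m.$$
By (c), and since $\ell_m\ge30$,
$$K\sum_{i=1}^m\ln R_i\le4\pi N\sum_{i<m}\ell_i^{-1/2}\le8\pi N\,2^{-\ell_m/2}\le N/\ell_m.$$
Summing (4.4) over $W_m$ and applying (2.2) to $g$, we obtain
$$\pi N\ge L_m\Big(\frac{2N}\Phi-\frac{2N}{\ell_m}\Big)\ge\frac{(\ell_m-2)N}\Phi-N.$$
Hence $\Phi\ge(\ell_m-2)/(\pi+1)\ge\ell_m/30$. □

Let $\log^*N$ be the number of applications of $\log_2$ that bring $N$ to a value at most $1$. By Theorem 4.2, $\log^*N$ inner products give slowdown at most $200$. Conversely, slowdown $\Phi$ requires at least $\log^*N-\log^*(30\Phi)-1$ of them.

The trade-off changes when the run may be interrupted at any step.

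**Theorem 4.3.** *For $N\ge2$ and $m\ge0$, let $\Lambda=1+(\log_2N)/(m+1)$. Then*
$$\frac\Lambda{30}\le\Phi_m^{\rm all}(N)\le200\,\Lambda.$$
*The upper bound is attained by a sequence of cycles and idle steps.*

*Proof. Upper bound.* Let $a=\lceil\Lambda-1\rceil$. Proceed in stages $i=0,1,\dots$, where the stages $ha\le i<(h+1)a$ form group $h$. In stage $i$, run $\lfloor2^i/K\rfloor$ $K$-cycles for each $K$ in a set $S$ that depends only on the group.

For group $0$, let $S=\{K\in\mathcal D:K<2^a\}$. At the starting point $x$ of group $h\ge1$, put $B=2^{ha-1}$ and
$$S=\{K\in\mathcal D:\ B/3\le\psi_x(K)<2^aB\}.$$
By Lemma 4.1(iii), $|S|\le a+2$. Adding idle steps, we let stage $i$ last exactly $6(a+2)2^i$ steps. Group $m+1$ then starts after step $2^{(m+1)a}\ge N$, so at most $m$ inner products are used.

We claim that level $2^i$ is reached by the end of stage $i$. This is clear if $K_*\in S$. If $K_*\notin S$ in group $0$, then $K_*>2^i$ and the claim holds already at $x^0$. If $K_*\notin S$ in a later group, the induction hypothesis and Lemma 4.1(ii) force $\psi_x(K_*)\ge2^aB$. Lemma 4.1(i) then proves the claim for the whole group.

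If $k\ge6(a+2)$, the last stage completed by step $k$ has $2^i>k/(24(a+2))$. By (4.3), inequality (4.1) holds with $\Phi=48(a+2)\le200\Lambda$. For smaller $k$ it follows from $E_k\le1$.

*Lower bound.* We may assume $\Lambda>30$. Let $a=\lfloor\Lambda-1\rfloor\ge29$ and $R=2^a$, so that $R^{m+1}\le N$.

Let $C_i$ be the Chebyshev polynomial of degree $i$, transplanted from $[-1,1]$ to $[0,3/4]$. The point $1$ corresponds to $5/3$, so $\|C_i\|\le3^i$. Let $\nu$ be uniform on the zeros of $C_{N+1}$. If $f=\sum_{i\le j}c_iC_i$ with $j\le N$, discrete orthogonality gives $|c_i|\le2\int|f|\,d\nu$. Thus $\nu$ is $3^{-j-1}$-norming for the space of polynomials of degree at most $j$.

Take a method with $m$ inner products and slowdown $\Phi$ at all steps up to $N$, and run it on the test problem of $\nu$. One of the $m+1$ intervals $(R^i,R^{i+1}]$, $0\le i\le m$, contains no step at which an inner product is taken. Denote it by $(j,k]$, where $k=Rj$.

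By Lemma 2.3, the method has the same coefficients up to step $k$ on every test problem that agrees with $\nu$ on the polynomials of degree at most $j$. Let $g$ be the corresponding polynomial for $x^k$. As in (4.4), Lemma 2.5 gives
$$K\ln\frac{\|g\|}{M_g(K)}\ge\frac{2k}\Phi-K\ln\big(2500K^43^{j+1}\big),\qquad\forall\,K\in\mathcal D.$$
Sum over $K\le\sqrt R$. There are more than $a/2$ terms, and the subtracted quantities add up to at most $2\sqrt R\,j(11+2a)\le Rj=k$. By (2.2), $\pi k\ge ak/\Phi-k$. Hence $\Phi\ge a/(\pi+1)\ge\Lambda/30$. □

## 5. Application to the Minimax Matrix Game

We return to the problem used for the experiments in [16]. Let $A\in\mathbb R^{p\times q}$, let $\Delta_n$ be the unit simplex of $\mathbb R^n$, and consider
$$\min_{u\in\Delta_q}\max_{v\in\Delta_p}\langle Au,v\rangle,\qquad G(u,v):=\max_i(Au)_i-\min_j(A^\top v)_j.$$
For $\tau,\sigma>0$ with $\tau\sigma\|A\|^2<1$, the primal-dual mapping of [3] is $T(u,v)=(u^+,v^+)$, where
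$$u^+=P_{\Delta_q}(u-\tau A^\top v),\qquad v^+=P_{\Delta_p}\big(v+\sigma A(2u^+-u)\big).$$
Its fixed points are the saddle points. It is nonexpansive for the Hilbert norm given by $\|u\|^2/\tau+\|v\|^2/\sigma-2\langle Au,v\rangle$ (see [8]), and we use this norm below.

The mapping $T$ is piecewise affine. By Robinson's theorem on polyhedral multifunctions [22], (1.1) holds with some constant at all points whose residual is small enough. It therefore holds on every bounded set, with a constant depending on the set.

**Corollary 5.1.** *Let $x^0\in\Delta_q\times\Delta_p$, and let $L$ be a Lipschitz constant of $G$. Let $\kappa\ge1$ be such that (1.1) holds on a closed ball that is centered at a saddle point and contains $x^0$.*

(i) *With one prescribed parameter sequence, the same for all games, scheme (1.2) satisfies*
$$G(x^k)\le eL\,d(x^0)\exp\Big(-\frac k{44\,\kappa\ln^2(e\kappa)}\Big),\qquad\forall\,k\ge1.$$

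(ii) *With a budget $N\ge2$, the initial residual norm and $\log^*N$ further residual norms, the algorithm of Section 4 satisfies*
$$G(x^N)\le50\kappa^2L\,d(x^0)\exp\Big(-\frac N{200\,\kappa}\Big).$$

*Proof.* Our upper bounds use (1.1) only at the iterates, which stay in the ball by Lemma 2.2. The iterates are convex combinations of feasible points, and $G\le Ld$ because $G$ vanishes at the saddle points. Apply (3.3) with $\rho(\kappa)=1/(\kappa\ln^2(e\kappa))$ for (i), and Theorem 4.2 for (ii). □

## 6. Conclusion

Under an error bound, prescribed parameters cannot increase the total worst-case gain of the KM iteration with $\lambda=1/2$. They can redistribute it among condition numbers, and the convex combination step realizes every possible redistribution over $\kappa\ge1$ up to constant factors. This yields an almost quadratic acceleration, but never the rate $1/\kappa$ for all $\kappa$. With the prefactor in (4.1), reaching that rate takes $\log^*N-O(1)$ inner products for a given budget, and a number of order $\log N$ for a guarantee at every step.

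The constant $\pi/4$ is sharp, while the other constants have not been optimized. The lower bounds concern deterministic linear methods and count individual inner products. We do not know the trade-off for a given budget when many inner products may be taken together at the cost of one.
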